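# Rooting Steps against Worst-Case Stragglers in Coded Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse code of Wang, Liu and Shroff recovers the $d=mn$ blocks of a matrix product by peeling, with a *rooting step* whenever peeling stalls. Its analysis assumes that the stragglers are independent of the code. We study the same decoder when any $s$ of the $N$ workers may straggle, allowing every linear code and the best choice of roots. With $b$ rooting steps and no limit on $N$, the optimal ratio $N/(s+1)$ is within an additive $1$ of the ratio of harmonic numbers $H_d/H_{b+1}$. For a fixed straggler fraction strictly between $1/(\ell+1)$ and $1/\ell$, the optimal number of rooting steps is $\Theta(d^{1/\ell})$. It is attained with quasi-polynomially many workers, and within a factor $d^{\epsilon}$ with polynomially many. With $(1+\eta)d$ workers, for fixed $\eta>0$, we determine the number of tolerable stragglers up to a factor $O((\ln\ln d)^2)$. In particular, for fixed $0<\beta<1$, a structured code tolerates $\Omega(d/\ln\ln d)$ stragglers with $d^{\beta}$ rooting steps. A code of this size drawn from any degree distribution tolerates only $O(d/\ln d)$, with high probability.

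## I. Introduction

We consider the distributed computation of a product $C=A^{\intercal}B$, where $A$ and $B$ are cut into $m$ and $n$ column blocks. Each of $N$ workers returns a linear combination of the $d=mn$ block products $A_i^{\intercal}B_j$. The master must recover $C$ without the results of the slow workers, or stragglers [2]. The *recovery threshold* is the least $K$ such that any $K$ results suffice. Polynomial codes achieve the optimum $K=d$ [3].

Wang, Liu and Shroff [1] observed that algebraic codes are expensive on sparse data. Their *sparse code* draws each combination from a degree distribution, as an LT code does [4], and has a hybrid decoder. The master peels a block off any result that contains only one unknown block. When there is no such result, it takes a *rooting step*, which extracts one block from a linear combination of all the results. Their bound on the decoding time grows linearly with the number of rooting steps. They give a threshold $\Theta(d)$ with a constant number of rooting steps, with high probability.

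### A. Motivation: Any $K$ Workers

The threshold in [1] is defined over all sets of $K$ workers, while the analysis concerns a set that is independent of the code. The related work on inactivation decoding also assumes random erasures [5]. The distinction matters when one code is generated offline and must then survive every straggler pattern.

The closest worst-case result is the diagonal code of Wang, Liu, Shroff and Yang [6]. It tolerates any $s$ stragglers with $N=d+s$ workers and at most $s$ rooting steps. It has $(s+1)d$ nonzero coefficients, which is the minimum possible.

At the other extreme, decoding without rooting steps is governed by unique-neighbor bounds from radio networks. The spokesman bound [7], [8] limits the straggler fraction to $O(1/\ln d)$, and random selective families [9] attain this order. Neither result says how much a limited number of rooting steps can help. We therefore ask: *how many rooting steps are needed to tolerate every set of $s$ stragglers?*

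### B. Main Contribution

We show that $b$ rooting steps multiply the tolerable straggler fraction by only about $\ln b$. Consequently, a code with threshold $O(d)$ and $O(1)$ rooting steps tolerates only $O(d/\ln d)$ worst-case stragglers. For a constant straggler fraction, the words "with high probability" cannot be removed from the guarantee of [1] by any change of code or rooting rule.

For a constant fraction $\delta$, the optimal number of rooting steps follows a staircase. With no limit on the number of workers, it is

- $\Theta(d)$ for $1/2<\delta<1$,
- $\Theta(d^{1/2})$ for $1/3<\delta<1/2$,
- $\Theta(d^{1/3})$ for $1/4<\delta<1/3$, and so on.

The matching code indexes its workers by the seeds of a Nisan–Wigderson generator [10]. The rooted blocks play the role of the advice in the reconstruction argument [10], [11]. We also borrow the averaged overlap condition of weak designs [12] and the device of adding a sampler to the generator [13].

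Finally, we treat the regime of [1], with $O(d)$ workers. A recursive version of the construction comes within a factor $O((\ln\ln d)^2)$ of the converse, with threshold arbitrarily close to $d$. For $b=d^\beta$ with $0<\beta<1$, we prove that no degree distribution matches it.

## II. Preliminary

Index the blocks by $[d]$. A code is a matrix $M\in\mathbb R^{N\times d}$, whose $i$th row holds the coefficients of worker $i$. We identify a row with its support $R_i\subseteq[d]$. When a construction specifies only a support, all its coefficients are $1$.

Stragglers delete rows. A *peeling step* recovers a block that is the only unrecovered block of some surviving row. A *rooting step* recovers any one chosen block, which is possible when the surviving rows have rank $d$.

Let $\mathrm{cl}(W)$ be the set of blocks obtained from $W\subseteq[d]$ by exhaustive peeling. It is the smallest superset of $W$ such that no surviving row has exactly one block outside it. The map $\mathrm{cl}$ is monotone and idempotent, so all rooting steps may be taken first.

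**Definition 1.** The matrix $M$ is an *$(s,b)$-code* if, after any deletion of at most $s$ rows, the surviving rows have rank $d$ and $\mathrm{cl}(W)=[d]$ for some $W$ with $|W|\le b$.

An $(s,b)$-code thus has recovery threshold at most $N-s$ using at most $b$ rooting steps. The roots may depend on the stragglers, so our lower bounds cover every rooting rule, including the random rule of [1].

The *base code* with $d+s$ rows is the identity matrix stacked on an $s\times d$ Cauchy matrix. Any $d$ of its rows are independent, because every square submatrix of a Cauchy matrix is nonsingular. Our constructions include it to satisfy the rank condition.

We write $H_k=\sum_{j\le k}1/j$ and $\log=\log_2$. For a sum $X$ of independent $[0,1]$-valued variables, we use the Chernoff bounds
$$\mathbb P(X\ge2\mu)\le e^{-\mu/3}\ \text{ if }\mathbb EX\le\mu,\qquad \mathbb P(X\le\mu/2)\le e^{-\mu/8}\ \text{ if }\mathbb EX\ge\mu.$$

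### A. Main Results

**Theorem 1** *(Harmonic law).* For $0\le b<d$,
$$\frac{H_d}{H_{b+1}}\ \le\ \inf\frac{N}{s+1}\ \le\ \frac{H_d}{H_{b+1}}+1,$$
where the infimum is over all $N$ and $s$ for which an $(s,b)$-code with $N$ rows exists.

**Theorem 2** *(Staircase).* Fix an integer $\ell\ge1$ and $\frac1{\ell+1}<\delta<\frac1\ell$.

1. Every $(s,b)$-code with $s\ge\delta N$ satisfies
$$b+1\ge\frac{(\ell+1)\delta-1}{\ell}\,\lfloor d^{1/\ell}\rfloor.$$
2. For $d\ge d_0(\delta)$ and every integer $L\ge1$, there is an $(s,b)$-code with
$$N\le\ell(2d)^{L+1},\qquad s\ge\delta N,\qquad b=O_\delta(d^{1/\ell+2/L}).$$

Taking $L=\lceil\log d\rceil$ matches the lower bound up to a constant factor.

**Theorem 3** *(Degree distributions).* Let the rows of $M$ be independent, with each support uniformly distributed given its size. Fix $a\ge1$ and $\beta,\delta\in(0,1)$. The following hold with probability $1-o(1)$, uniformly over the degree distribution.

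1. If $d\le N\le d^a$ and $M$ is an $(s,b)$-code with $b\le d^\beta$, then $s=O_{a,\beta}(N/\ln d)$.
2. If $d\le N\le ad$ and $M$ is an $(s,b)$-code with $s\ge\delta N$, then $b=\Omega_{a,\delta}(d)$.

**Theorem 4** *(Few workers).* For $d\ge16$, $1\le s\le d$ and $0\le b\le d$, there is an $(s,b)$-code with $O(d(s+\ln^2d))$ nonzero coefficients and
$$N=d+O\!\left(s\ln\frac{2d}{s}+s\,\frac{\ln d}{\ln(b+2)}(\ln\ln d)^2\right).$$
The last term can be replaced by $s\ln d$. If $b\ge d^\beta$ for a fixed $\beta>0$, it can be replaced by $O_\beta(s\ln\ln d)$.

For $s\ge\ln^2d$, this number of coefficients is optimal up to a constant, since each block must appear in $s+1$ rows. By Theorems 1 and 4, the largest number $s^*$ of stragglers tolerable with at most $(1+\eta)d$ workers, for fixed $\eta>0$ and $b<d$, satisfies
$$\Omega_\eta\!\left(\frac{d\ln(b+2)}{\ln d\,(\ln\ln d)^2}\right)\le s^*\le O_\eta\!\left(\frac{d\ln(b+2)}{\ln d}\right).$$

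**Table I.** Worst-case stragglers with $N\le(1+\eta)d$ and at most $d^\beta$ rooting steps, for fixed $\eta>0$ and $0<\beta<1$.

| Scheme | Stragglers tolerated |
|---|---|
| Diagonal code (guarantee in [6]) | $\lfloor d^\beta\rfloor$ |
| Best code that uses peeling only | $\Theta(d/\ln d)$ |
| Sparse code [1], any degree distribution | $O(d/\ln d)$ with high probability |
| Code of Theorem 4 | $\Omega(d/\ln\ln d)$ |
| Limit for all codes | at most $(\beta+o(1))N$ |

## III. Layered Design Codes

We first illustrate how a few roots can release many blocks under every straggler pattern. We then define the code of Theorem 2 and its decoder.

### A. Motivating Example

Arrange $d=3g^2$ blocks in three $g\times g$ arrays $X,Y,Z$. For each $(i,j,k)\in[g]^3$, let one worker return
$$X_{jk}+Y_{ik}+Z_{ij}.$$
Suppose that an arbitrary fraction $\gamma$ of the workers survives. For some value of $i$, at least $\gamma g^2$ workers with that first index survive. Root the $2g$ blocks $Y_{ik}$ and $Z_{ij}$ for this $i$. Each of these workers now releases a different block $X_{jk}$. Thus $O(\sqrt d)$ rooting steps recover at least $\gamma d/3$ blocks.

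To finish decoding, we need the same effect when only a small, adversarial set of blocks remains unknown. This calls for longer rows that meet every such set.

### B. General Code

Let $\nu=\lceil\log d\rceil$ and $D=2^\nu$. Identify $\{0,1\}^\nu$ additively with the field $\mathbb F_D$, and regard $[d]$ as a subset of it.

A *selector* $a:[\nu]\to[L]$ reads the vector $z[a]=(z_{u,a(u)})_{u\in[\nu]}$ from a table $z\in\{0,1\}^{\nu\times L}$. For selectors $a_1,\dots,a_\kappa$, let $e_{ij}$ be the number of coordinates on which $a_i$ and $a_j$ agree. Independent uniform selectors satisfy $\mathbb E\,2^{e_{ij}}=\rho:=(1+1/L)^\nu$ for $i\ne j$. We may therefore fix selectors with
$$\sum_{i\ne j}2^{e_{ij}}\le\kappa^2\rho.\tag{1}$$

**Definition 2** *(Design layer).* Let $\kappa\le D$ and choose distinct $\alpha_1,\dots,\alpha_\kappa\in\mathbb F_D$. The layer of width $\kappa$ has $N_0=D^{L+1}$ rows, one for each table $z$ and each $w\in\mathbb F_D$. The row $(z,w)$ is $\{v_1,\dots,v_\kappa\}\cap[d]$, where
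$$v_i=z[a_i]+\alpha_iw.$$

A *slice* is specified by an index $i$, the value of $w$, and all entries of $z$ not read by $a_i$. It contains $D$ rows, on which $v_i$ takes each value exactly once.

Let $T$ be the set of unrecovered blocks. The *root set* of a slice consists of the blocks of $T$ that occur in it as $v_j$ for some $j\ne i$. Its *gain* is the number of its surviving rows with $v_i\in T$. Rooting the root set and then peeling reduces $|T|$ by at least the gain.

**Definition 3** *(Layered design code).* Let $q=\lceil d^{1/\ell}\rceil$, with $d$ large enough that $q^{\ell-1}\le D$. The code consists of a layer of width $q^j$ for each $j=1,\dots,\ell-1$, together with a base code with $N_0$ rows.

**Algorithm 1** *(Master's protocol, with parameter $\gamma\in(0,1)$).*

1. Set $T=[d]$.
2. While $q^j|T|\ge8D/\gamma$ for some $1\le j\le\ell-1$, take the least such $j$. Among the slices of layer $j$ with positive gain, choose one minimizing the ratio of root-set size to gain. Root its root set, peel, and update $T$.
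3. Root the remaining blocks.

## IV. Theoretical Analysis

Both lower bounds follow from one necessary condition. Throughout this section, $T_k$ denotes the first $k$ blocks in a uniformly random ordering of $[d]$.

### A. Lower Bounds

Call a row $R$ *light* for a set $T$ if $1\le|R\cap T|\le b+1$.

**Lemma 1.** In an $(s,b)$-code, every nonempty $T\subseteq[d]$ has at least $s+1$ light rows.

*Proof.* Otherwise, delete all the light rows. Each surviving row then meets $T$ in either zero or at least $b+2$ blocks. By the rank condition some surviving row meets $T$, so $|T|\ge b+2$. For any $W$ with $|W|\le b$, the set $T\setminus W$ is nonempty, and no surviving row meets it exactly once. Hence $\mathrm{cl}(W)$ is disjoint from $T\setminus W$, a contradiction. ∎

**Lemma 2.** For every $R\subseteq[d]$ and every integer $J\ge1$,
$$\sum_{k=1}^d\frac1k\,\mathbb P(1\le|R\cap T_k|\le J)\le H_J.$$

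*Proof.* Given $T_k$, its last element is uniform in $T_k$. For $1\le j\le|R|$, the probability that the $j$th element of $R$ to appear is in position $k$ is therefore $\frac jk\,\mathbb P(|R\cap T_k|=j)$. These probabilities sum to $1$ over $k$. Divide by $j$ and sum over $j\le\min(J,|R|)$. ∎

*Proof of the lower bound in Theorem 1.* Apply Lemma 1 to each $T_k$ with weight $1/k$, and take expectations. Lemma 2 gives $(s+1)H_d\le NH_{b+1}$. ∎

*Proof of Theorem 2, part 1.* Let $r=\lfloor d^{1/\ell}\rfloor$ and $U_j=T_{r^j}$ for $0\le j\le\ell$. Fix a row $R$. If $R$ is light for $U_j$ and $j$ is not the first index with this property, then $R$ meets $U_{j-1}$.

Given $U_j$, each of its elements lies in $U_{j-1}$ with probability $1/r$. So the probability that $R$ is light for $U_j$ and meets $U_{j-1}$ is at most $(b+1)/r$. In expectation, $R$ is light for at most $1+\ell(b+1)/r$ of the sets. Summing over rows and applying Lemma 1,
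$$(\ell+1)(s+1)\le N\left(1+\frac{\ell(b+1)}{r}\right).$$
Now substitute $s\ge\delta N$. ∎

### B. Optimality of the Harmonic Law

*Proof of the upper bound in Theorem 1.* Let $\Lambda$ be a multiple of $d!$ and put $s=\Lambda H_{b+1}-1$. For each $1\le k\le d$, use every $k$-subset of $[d]$ as a row $\Lambda/\big(k\binom dk\big)$ times. Add the base code with $d+s$ rows. Then $N=\Lambda H_d+d+s$, so $N/(s+1)$ tends to the claimed bound as $\Lambda\to\infty$.

Delete at most $s$ rows, and call a nonempty set *dead* if no surviving row equals it. Then
$$\sum_{k=1}^d\frac1k\,\mathbb P(T_k\text{ is dead})\le\frac s\Lambda<H_{b+1}.\tag{2}$$

Let $x_k$ be the $k$th block of the ordering. Root $x_k$ if $x_k\notin\mathrm{cl}(T_{k-1})$. By induction on $k$, this recovers every block. Let $X$ be the number of roots.

For a set $U$, let $c(U)$ count the $x\in U$ with $x\notin\mathrm{cl}(U\setminus\{x\})$. If $c(U)\ge1$, then $U$ is dead. By monotonicity, every block counted by $c(T_k)$ is a root. So if $x_k$ is the $i$th root, then $1\le c(T_k)\le i$. Hence
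$$H_X\le\sum_{k:\ x_k\text{ is a root}}\frac1{c(T_k)}.$$

Given $T_k$, the block $x_k$ is a root with probability exactly $c(T_k)/k$. Taking expectations and using (2),
$$\mathbb E\,H_X\le\sum_{k=1}^d\frac1k\,\mathbb P(c(T_k)\ge1)<H_{b+1}.$$
Some ordering therefore has $X\le b$. ∎

### C. Optimality of the Staircase

**Lemma 3.** Suppose that at least a fraction $\gamma$ of a layer of width $\kappa$ survives, and that $\kappa|T|\ge8D/\gamma$. Then some slice has gain $G>0$ and a root set of size at most $\frac{4\kappa\rho}{\gamma D}G$.

*Proof.* Put $t=|T|$ and $\mu=\kappa t/D$. In a uniformly random row, the points $v_i$ are uniform and pairwise independent. Indeed, adding one uniform vector $x$ to all $L$ columns of $z$ preserves the distribution and adds $x$ to each $z[a_i]$, and the points $x+\alpha_iw$ are uniform and pairwise independent.

Let $Y=|\{i:v_i\in T\}|$. Chebyshev's inequality gives $\mathbb P(Y<\mu/2)\le4/\mu\le\gamma/2$. With probability at least $\gamma/2$, the row therefore survives and has $Y\ge\mu/2$.

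Choosing a uniform slice and a uniform row in it gives an independent uniform index and row. Thus the expected gain is
$$\frac D\kappa\,\mathbb E\big[Y\,\mathbf 1_{\text{row survives}}\big]\ge\frac{\gamma t}4.$$

In a slice with index $i$, the point $v_j$ takes $2^{e_{ij}}$ values, equally often. The expected number of these values in $T$ is $2^{e_{ij}}t/D$. By (1), the expected size of the root set is at most $\kappa\rho t/D$. Some slice with positive gain does at least as well as the ratio of these two expectations. ∎

*Proof of Theorem 2, part 2.* The layered code has $N=\ell N_0\le\ell(2d)^{L+1}$ rows. Put $s=\lceil\delta N\rceil$ and $\gamma=(1-\ell\delta)/2$. Since $N_0\ge d^2$, for $d\ge d_0(\delta)$ we have $s\le(1-\gamma)N_0$ and $d\le\gamma N_0$. So the surviving base rows have rank $d$, and at least a fraction $\gamma$ of every layer survives.

Run Algorithm 1. Whenever it uses layer $j$, we have $|T|<8D/(\gamma q^{j-1})$. For $j=1$ this follows from $|T|\le D$, and otherwise from the minimality of $j$. The gains obtained from layer $j$ sum to at most this bound. By Lemma 3, the layer uses at most
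$$\frac{8D}{\gamma q^{j-1}}\cdot\frac{4q^j\rho}{\gamma D}=\frac{32q\rho}{\gamma^2}$$
rooting steps.

The last step roots fewer than $8D/(\gamma q^{\ell-1})\le16q/\gamma$ blocks. The total is at most $32\ell q\rho/\gamma^2$, and $\rho\le2d^{2/L}$. ∎

### D. Codes with Few Workers

The layered code needs many workers because each slice uses a tiny fraction of a layer. To prove Theorem 4, we let the selectors differ in only a small fraction of the coordinates. The layer becomes small, but the root sets become large. These root sets are unions of subcubes of lower dimension, so they can be decoded recursively.

We apply this construction after hashing the unrecovered blocks into buckets. As the number $t$ of unrecovered blocks falls, more workers are available per bucket, and each stage makes faster progress. A peeling stage doubles $s/t$, while a rooted stage raises it to a power greater than $1$.

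Appendix A proves Theorem 3. Appendices B and C prove Theorem 4.

**Remark 1.** The lower bounds count the rooting steps of the hybrid decoder. They are not running-time bounds for other decoders, and they do not apply to stragglers that are independent of the code.

## V. Conclusion

With no limit on the number of workers, the worst-case performance of peeling with rooting is described by the harmonic law and the staircase. With $(1+\eta)d$ workers, the harmonic law is tight up to a factor $O((\ln\ln d)^2)$.

We have not determined the optimal number of rooting steps at the jump points $\delta=1/\ell$. It also remains open whether $O(d)$ workers and $o(d)$ rooting steps can tolerate a constant fraction of worst-case stragglers. By Theorem 3, sampling from a degree distribution cannot achieve this.

## References

[1] S. Wang, J. Liu and N. Shroff, "Coded sparse matrix multiplication," arXiv:1802.03430, 2018.

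[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, 2018.

[3] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Polynomial codes: an optimal design for high-dimensional coded matrix multiplication," *NIPS*, 2017.

[4] M. Luby, "LT codes," *FOCS*, 2002.

[5] F. Lázaro, G. Liva and G. Bauch, "Inactivation decoding of LT and Raptor codes: analysis and code design," arXiv:1706.05814, 2017.

[6] S. Wang, J. Liu, N. Shroff and P. Yang, "Fundamental limits of coded linear transform," arXiv:1804.09791, 2018.

[7] I. Chlamtac and O. Weinstein, "The wave expansion approach to broadcasting in multihop radio networks," *IEEE Trans. Commun.*, 1991.

[8] S. Attali, M. Parter, D. Peleg and S. Solomon, "Wireless expanders," arXiv:1802.07177, 2018.

[9] J. Komlós and A. Greenberg, "An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels," *IEEE Trans. Inf. Theory*, 1985.

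[10] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, 1994.

[11] L. Trevisan, "Extractors and pseudorandom generators," *J. ACM*, 2001.

[12] R. Raz, O. Reingold and S. Vadhan, "Extracting all the randomness and reducing the error in Trevisan's extractors," *J. Comput. Syst. Sci.*, 2002.

[13] R. Impagliazzo and A. Wigderson, "P = BPP if E requires exponential circuits: derandomizing the XOR lemma," *STOC*, 1997.

[14] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Struct. Algorithms*, 1994.

## Appendix

### A. Proof of Theorem 3

**Lemma 4.** Let $M$ be as in Theorem 3, with $N\ge d$. For an integer $b$ with $2\ln d\le b\le e^{-5}d$, put
$$\lambda=\ln\frac db,\qquad J=1+\left\lceil\frac{8+2\ln(N/b)}{\lambda}\right\rceil.$$
With probability at least $1-(H_d+1)/d$, some deletion of at most $8NH_J/\lambda$ rows makes $b$ rooting steps insufficient.

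*Proof.* Let
$$Y_i=\sum_{t=1}^d\frac1t\,\mathbf 1\{1\le|R_i\cap[t]|\le J\}.$$
These variables are independent and lie in $[0,H_d]$. By symmetry and Lemma 2, $\mathbb EY_i\le H_J$. Their sum has variance at most $NH_dH_J$, so it is at most $2NH_J$ except with probability at most $H_d/d$.

Put $t_0=\lceil2\sqrt{bd}\rceil$. Since $\lambda\ge5$,
$$\sum_{t=t_0}^d\frac1t\ge\frac\lambda2-\ln3\ge\frac\lambda4.$$
Hence, on the event above, there is a $t^*\in[t_0,d]$ for which at most $8NH_J/\lambda$ rows meet $[t^*]$ in between $1$ and $J$ blocks. Delete these rows.

Call $t\in[t_0,d]$ *exceptional* if there are a set $U\subseteq[t]$ of size $2b$ and $b$ rows whose intersections with $[t]$ lie in $U$ and have size greater than $J$. Given its size, $R_i\cap[t]$ is a uniform subset of $[t]$. Also $2b/t\le e^{-\lambda/2}$. So $t$ is exceptional with probability at most
$$\binom t{2b}\binom Nb\left(\frac{2b}t\right)^{(J+1)b}\le\left[e^3\,\frac Nb\left(\frac{2b}t\right)^{J-1}\right]^b\le e^{-b}.$$
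Except with probability at most $de^{-b}\le1/d$, no $t$ is exceptional.

Suppose that $b$ roots suffice after the deletion. Give the decoder all blocks outside $[t^*]$, and enlarge its set of roots inside $[t^*]$ to size exactly $b$. Peeling still finishes. Let $U$ consist of these roots and the first $b$ peeled blocks. The $b$ distinct rows used in these peeling steps meet $[t^*]$ only inside $U$. They meet it in more than $J$ blocks, because they were not deleted. So $t^*$ is exceptional, a contradiction. ∎

An $(s,b)$-code remains one when $s$ decreases or $b$ increases. For part 1 of the theorem, apply Lemma 4 with $b=\lceil d^\beta\rceil$. Then $\lambda=\Theta_\beta(\ln d)$ and $J=O_{a,\beta}(1)$.

For part 2, take $b=\lfloor e^{-\lambda_0}d\rfloor$, where $\lambda_0=\max(9+2\ln a,\,17/\delta)$. Then $J\le4$ and $8H_J/\lambda<\delta$. ∎

### B. Recursive Decoding of Subcubes

In this subsection, the rows are tuples of points of $\mathbb F_2^\nu$. An *incidence* is a tuple together with one of its positions.

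**Lemma 5.** Let $\nu\ge1$ and $\kappa\ge2$ be integers. Let $0<\epsilon\le1$ and $f>0$ satisfy $e^{\epsilon f/16}\ge32\kappa^3$, and put $h=\max\{0,\lceil(4/\epsilon)\ln(\nu/f)\rceil\}$. There is a multiset $\mathcal R$ of at most $200\kappa\nu\,2^{(1+2\epsilon)\nu}$ tuples of length $\kappa$ with the following properties.

1. Every point has the same number of incidences.
2. Every submultiset containing at least a quarter of $\mathcal R$ has a further submultiset $\mathcal R'$ such that:
   - the union $V$ of its tuples misses at most $16\cdot2^\nu/\kappa$ points;
   - peeling with $\mathcal R'$ recovers $V$ from at most $(16\kappa^2\nu)^h2^f$ roots in $V$.

*Proof.* **Step 1: Construction.** A *pattern* consists of a set $E\subseteq[\nu]$, subsets $\sigma_1,\dots,\sigma_\kappa\subseteq E$, and shifts $c_1,\dots,c_\kappa\in\mathbb F_2^\nu$.

To draw one, include each coordinate in $E$ independently with probability $\epsilon$, and condition on $|E|\le2\epsilon\nu$. This event has probability at least $1/2$. Then choose all the $\sigma_j$ and $c_j$ uniformly and independently.

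For each $x\in\mathbb F_2^\nu$ and each $y$ supported on $E$, the pattern gives the tuple
$$v_j=x+u_j,\qquad u_j=c_j+y|_{\sigma_j}\qquad(1\le j\le\kappa),$$
where $y|_\sigma$ is $y$ with the coordinates outside $\sigma$ set to zero. Repeat each tuple $2^{\lfloor2\epsilon\nu\rfloor-|E|}$ times, so that all patterns contribute equally many. Form $\mathcal R$ from $200\kappa\nu$ independent patterns. Translation invariance gives property 1.

A pattern *splits* $F\subseteq[\nu]$ if $|F\cap(\sigma_i\triangle\sigma_j)|\ge\epsilon|F|/4$ for all $i\ne j$. We claim that the patterns can be chosen so that:

- (a) for each nontrivial character $\chi$ of $\mathbb F_2^\nu$, the average of $|\sum_j\chi(u_j)|^2$ over $\mathcal R$ is at most $2\kappa$;
- (b) each $F$ with $|F|>f$ is split by all but at most a fraction $1/(16\kappa)$ of the patterns.

Property (a) is a random Cayley graph estimate in the manner of [14]. The average within one pattern lies in $[0,\kappa^2]$ and has expectation $\kappa$, because the shifts are independent. For a given $\chi$, the failure probability is at most $e^{-200\nu/3}$.

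For (b), the size $|F\cap(\sigma_i\triangle\sigma_j)|$ is binomial with mean $\epsilon|F|/2$ before the conditioning. A pattern therefore fails to split $F$ with probability at most
$$2\binom\kappa2e^{-\epsilon f/16}\le\frac1{32\kappa}.$$
For a given $F$, (b) fails with probability at most $e^{-200\nu/96}$. A union bound over at most $2^\nu$ characters and $2^\nu$ sets proves the claim.

**Step 2: Pruning.** Start with the given submultiset. While some point retains a positive fraction of its incidences that is smaller than $1/(8\kappa)$, remove all tuples containing it. Each point triggers this at most once, and removes fewer than $|\mathcal R|/(8\cdot2^\nu)$ tuples.

The result $\mathcal R'$ has at least $|\mathcal R|/8$ tuples. Every point of its union $V$ retains at least a fraction $1/(8\kappa)$ of its incidences.

Let $Z$ be the complement of $V$, and suppose that it has density $p>0$. For a uniform tuple of $\mathcal R$, put $Y=\sum_j\mathbf 1_Z(v_j)$. Then $\mathbb EY=\kappa p$. Since $x$ is uniform and independent of the $u_j$, Parseval's identity and (a) give
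$$\operatorname{Var}Y=\sum_{\chi\ne1}|\widehat{\mathbf 1_Z}(\chi)|^2\;\mathbb E\Big|\sum_j\chi(u_j)\Big|^2\le2\kappa p.$$
Every tuple of $\mathcal R'$ has $Y=0$. Chebyshev's inequality gives $1/8\le2/(\kappa p)$, so $p\le16/\kappa$.

**Step 3: Recursion.** Let $U$ be a subcube whose set $F$ of free coordinates has size greater than $f$. We reduce the recovery of $U\cap V$ to the same task on smaller subcubes.

A *slice* now consists of a pattern, an index $i$, and a vector $y_0$ supported on $E$. It assigns to each $v\in U$ the tuple with $y=y_0+v|_E$ and $v_i=v$. The other points of this tuple are
$$v_j=v+c_i+c_j+(y_0+v)|_{\sigma_i\triangle\sigma_j}.$$
Their coordinates in $\sigma_i\triangle\sigma_j$ do not depend on $v$. As $v$ ranges over $U$, the point $v_j$ therefore stays in a subcube with free set $F\setminus(\sigma_i\triangle\sigma_j)$.

Choose the pattern, $i$ and $y_0$ uniformly. For a fixed $v\in U\cap V$, the assigned tuple is distributed as that of a uniform incidence at $v$. By Step 2 and (b), with probability at least $1/(16\kappa)$ the pattern splits $F$ and $\mathcal R'$ contains a copy of this tuple. In that case we say that the slice *serves* $v$.

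Draw $16\kappa\nu$ independent slices. The expected number of points of $U\cap V$ that none of them serves is at most $2^\nu e^{-\nu}<1$. Fix a choice that serves every such point, and discard the slices whose patterns do not split $F$.

The other positions of the remaining slices lie in at most $16\kappa^2\nu$ subcubes, each of dimension at most $(1-\epsilon/4)|F|$. All points of a tuple of $\mathcal R'$ belong to $V$. So once the points of $V$ in these subcubes are known, peeling recovers $U\cap V$.

Start with the whole cube, and stop a branch when its dimension is at most $f$. The depth is at most $h$. Rooting the points of $V$ in the final subcubes costs at most $(16\kappa^2\nu)^h2^f$ steps. ∎

### C. Proof of Theorem 4

A *stage from $t$ to $t'$ of cost $c$* is a collection of rows with the following property. After any $s$ rows are deleted, the decoder can reduce any set of at most $t$ unrecovered blocks to at most $t'$, using at most $c$ rooting steps. Our first kind of stage is a standard random selective family [9].

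**Lemma 6** *(Halving stage).* For every integer $1\le t\le2d$, there is a stage from $t$ to $t/2$ of cost $0$. It has $r=O(s+t\ln(2ed/t))$ rows and at most $rd/t$ nonzero coefficients.

*Proof.* Take $r=16s+\lceil64(t\ln(2ed/t)+1)\rceil$ rows. Put each block in each row independently with probability $1/(2t)$.

A row meets a given set $T$ with $t/2<|T|\le t$ exactly once with probability at least $1/8$. The probability that at most $r/16$ rows do so is at most $e^{-r/64}$. There are at most $(2ed/t)^t$ such sets. So with probability at least $1-1/e$, each of them is met exactly once by more than $s$ rows, and peeling continues until at most $t/2$ blocks remain.

By Markov's inequality, the bound on the coefficients holds with probability at least $1/2$. Both properties therefore hold for some choice. ∎

For the second kind of stage, assume $(2\log d)^4\le b\le d$, and put
$$\beta=\frac{\log b}{\log d},\qquad\theta=\frac{\beta}{1200\ln(2/\beta)}.$$

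**Lemma 7** *(Rooted stage).* Let $t\ge1$ be a power of two, and suppose that $Q=s/t$ satisfies $Q^\theta\ge2^{20}\log d$. There is a stage from $t$ to $t'$ of cost at most $b^{3/4}$, where $t'\le tQ^{-\theta/2}$ is a power of two, possibly smaller than $1$. It has at most $5s$ rows and at most $5sd\min(1,32/t')$ nonzero coefficients.

*Proof.* **Step 1: Parameters.** Let $k$ be the power of two in $(Q^\theta/2,Q^\theta]$, so that $k\ge2^{19}\log d$. Set
$$2^\nu=tk,\qquad\kappa=\frac{k^2}{16},\qquad\epsilon=\frac{\log Q}{4\log d},\qquad f=\frac{\log b}2,\qquad t'=\frac{512t}{k}.$$
Since $tk\le s\le d$ and $Q\le d$, we have $\nu\le\log d$ and $\epsilon\le1/4$. Also $t'\le1024\,tQ^{-\theta}\le tQ^{-\theta/2}$.

Lemma 5 applies, because
$$e^{\epsilon f/16}\ge Q^{\beta/128}\ge Q^{6\theta}\ge k^6\ge32\kappa^3.$$
Its depth satisfies $h\le(5/\epsilon)\ln(2/\beta)$, and $16\kappa^2\nu\le k^5$. The logarithm of its number of roots is therefore at most
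$$5h\log k+f\le100\,\theta\ln(2/\beta)\log d+\tfrac12\log b\le\tfrac34\log b.$$

**Step 2: Hashing.** Choose $k^2$ independent uniform maps $g:[d]\to\mathbb F_2^\nu$, and call their fibers *buckets*. Fix a set $T$ of size $t$, and expose its images one at a time. Each image repeats an earlier one with conditional probability at most $1/k$.

Thus $\sum_g(t-|g(T)|)$ is stochastically dominated by a binomial variable with mean $kt$. It reaches $2kt$ with probability at most $e^{-kt/3}<d^{-t}$. By a union bound and Markov's inequality, we can fix the maps so that, for every $T$ of size $t$, at least half of them satisfy
$$t-|g(T)|\le4t/k.\tag{3}$$

For each map $g$ and each tuple of $\mathcal R$, form the row $g^{-1}(\{v_1,\dots,v_\kappa\})$. Since $2^{2\epsilon\nu}\le\sqrt Q$, the number of these rows is at most
$$k^2\cdot200\kappa\nu\cdot tk\sqrt Q\le tk^6\sqrt Q\le s.$$
Repeat all rows equally often to obtain between $4s$ and $5s$ rows. Each block lies in at most a fraction $\kappa/2^\nu=32/t'$ of them, which gives the bound on the coefficients.

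**Step 3: Decoding.** Let $T$ be a set of size $t$ containing the unrecovered blocks. Deleting $s$ rows destroys all copies of at most a quarter of the map–tuple pairs. So fewer than half of the maps lose more than half of their tuples. Choose a map $g$ that satisfies (3) and keeps at least half of its tuples.

Call a bucket *crowded* if it contains at least two blocks of $T$. By (3), there are at most $4t/k$ crowded buckets, and they contain at most $8t/k$ blocks of $T$. The tuples that touch them form a fraction at most
$$\frac{4t}k\cdot\frac{\kappa}{2^\nu}=\frac14$$
of $\mathcal R$. Discard these tuples, and apply Lemma 5 to the surviving tuples that remain.

Each bucket of the resulting set $V$ contains at most one block of $T$. A rooting or peeling step on buckets therefore requires at most one step of the same kind on blocks. After $V$ is decoded, the number of unrecovered blocks is at most
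$$\frac{8t}k+\frac{16\cdot2^\nu}{\kappa}=\frac{264t}k\le t'.\qquad∎$$

*Proof of Theorem 4.* Begin with the base code with $d+s$ rows. It guarantees the rank condition, and its identity rows leave at most $s$ blocks unrecovered. Let $t$ be the least power of two that is at least $s$. We append stages, replacing $t$ by $t'$ each time, until $t<1$.

Summed over all powers of two $1\le t\le2s$, the terms $t\ln(2ed/t)$ of Lemma 6 contribute $O(s\ln(2d/s))$ rows. Apart from these, every stage has $O(s)$ rows. The halving stages have $O(d(s+\ln^2d))$ nonzero coefficients in total.

Using only halving stages takes $O(\ln d)$ stages and no roots. This proves the variant with last term $s\ln d$. It also proves the general bound when $b<(2\log d)^4$, since then $\ln(b+2)=O(\ln\ln d)$.

For larger $b$, use halving stages until $t<1$ or $(s/t)^\theta\ge2^{20}\log d$. This takes $O(\theta^{-1}\ln\ln d)$ stages. Then use rooted stages. Each multiplies $\log(s/t)$ by at least $1+\theta/2$, and this quantity lies in $[1,\log d]$ as long as $t\ge1$. So there are $O(\theta^{-1}\ln\ln d)$ rooted stages.

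Each rooted stage also reduces $t$ by at least a factor of two. There are thus at most $2\log d\le b^{1/4}$ of them, and their total cost is at most $b$. For the same reason, their bounds on the coefficients sum to $O(sd)$. Altogether,
$$N=d+O\!\left(s\ln\frac{2d}s+\frac s\theta\ln\ln d\right).$$
Finally, $\theta^{-1}=O\big(\frac{\ln d}{\ln b}\ln\ln d\big)$ in general, and $\theta^{-1}$ is bounded when $\beta$ is bounded away from zero. ∎
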